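# How Many Variables Does a Superset Query Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern is a word made of constants and variables. Its language consists of the words obtained by replacing the variables by non-empty strings. A restricted superset query proposes a pattern and is told only whether its language contains the target language. Angluin's learner for this model uses up to $n+1$ variables per query for targets of length $n$. Erlebach, Rossmanith, Stadtherr, Steger and Zeugmann showed that one-variable queries cannot efficiently learn even one-variable patterns unless counterexamples are supplied. We ask how many variables the queries really need.

For one-variable targets the answer is two. For two-variable targets no constant suffices. Over every alphabet with at least three letters, any fixed bound on the number of query variables forces $2^{\Omega(n)}$ queries, and a learner asking polynomially many queries needs $\log_3 n-O(\log\log n)$ variables. Conversely, we give a polynomial-time learner that uses $\log_2 n+3$ variables over every alphabet. For the binary alphabet we obtain the lower bound $\Omega(\log n/\log\log n)$. Finally, $O(k^2\log n)$ variables suffice for $k$-variable targets that leave $k$ letters of the alphabet unused.

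## 1. Introduction

Imagine that somebody has written down a pattern, say $\pi=x01y0x$, and that you must find it by proposing patterns of your own. For each proposal you learn whether it generates all the strings that $\pi$ generates. A natural plan is to spell $\pi$ from left to right and to cover the unknown part by an additional variable $z$. Thus, you would try $x0z$, then $x01z$, and so on. The plan suggests that one variable more than the target has should be enough. We show that this is true for targets with one variable, and that it fails badly for targets with two.

Pattern languages were introduced by Angluin [1], who also initiated the study of their learnability from queries [2]. She showed that polynomially many superset queries identify every pattern, even if the queries are *restricted*, i.e., return no counterexamples. Her learner first measures the length $n$ of the target by asking $x_1$, $x_1x_2$, $x_1x_2x_3,\dots$. It therefore uses $n+1$ variables, however few the target has. Marron and Ko [6] and Matsumoto and Shinohara [7] studied query learners that receive positive examples. In our setting the learner never sees a string of the target language.

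The closest earlier work is that of Erlebach *et al.* [4], who considered one-variable targets and allowed only one-variable queries. They proved that exponentially many restricted superset queries are then necessary, that one counterexample does not repair this, and that two counterexamples do (cf. [4], Theorems 5–7). So the two extremes, one variable and arbitrarily many, are understood. To our knowledge, the range between them has not been examined. This leads to the following question.

*How many variables must the queries contain if $k$-variable patterns are to be learned by polynomially many superset queries without counterexamples?*

Our answers are collected below. Logarithms without a base are binary.

| Targets of length at most $n$ | Variables necessary | Variables sufficient |
|---|---|---|
| one variable | $2$ (cf. [4]) | $2$ |
| two variables, at least three letters | $\log_3 n-O(\log\log n)$ | $\log n+3$ |
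| two variables, two letters | $\Omega(\log n/\log\log n)$ | $\log n+3$ |
| $k\ge2$ variables, more than $k$ letters, $k$ of them unused | $\log_3 n-O(\log\log n)$ | $O(k^2\log n)$ |

The lower bounds are information-theoretic, and all our learners run in polynomial time. Thus, for two-variable targets the number of variables in Angluin's queries can be reduced exponentially, but not to a constant.

Both bounds for two-variable targets rest on nested repetitions of the kind found in Zimin words. Lemmas 5 and 6 adapt the deletion argument behind the characterization of unavoidable patterns by Bean *et al.* [3] and Zimin [9]. Our learner uses the connection between Zimin patterns and iterated borders (cf. Rytter and Shur [8]). Reading a pattern off two strings that begin differently, as in Lemma 2, is the idea underlying Lemma 4 of [4].

Subsections 1.1 and 1.2 fix the notation and the model. Section 2 treats one-variable targets. The lower bounds are proved in Section 3, and the learner for two-variable targets is presented in Section 4. Section 5 deals with $k$ variables, and Section 6 lists open problems.

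### 1.1. *Patterns and Matches*

Let $\mathcal A=\{0,1,\dots\}$ be a fixed finite alphabet of at least two *constants*. A *pattern* is a non-empty string of constants and variables. We write $Pat_k$ for the set of patterns with at most $k$ different variables, and $\varepsilon$ for the empty string.

A *substitution* is a morphism that fixes the constants and maps variables to patterns. We write $\tau[\varrho/v]$ for the result of replacing the variable $v$ in $\tau$ by $\varrho$. A substitution $\theta$ with $\theta(\tau)=w$ is a *match* of $\tau$ to $w$, and we write $w\preceq\tau$ if such a match exists. The language of $\tau$ is $L(\tau)=\{w\in\mathcal A^+\mid w\preceq\tau\}$.

Clearly, $\pi\preceq\tau$ implies $L(\pi)\subseteq L(\tau)$. The converse is false. For example, $L(0x10xx1)\subseteq L(xxy)$ over $\{0,1\}$ (cf. [1]). Much of the work in Section 4 is caused by such inclusions.

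A *border* of a string $w$ is a non-empty string that is both a prefix and a suffix of $w$. It is *proper* if it differs from $w$, and $w$ is *unbordered* if it has no proper border. The shortest border of $w$ is its only unbordered border. If it is proper, its length is at most $|w|/2$.

### 1.2. *Learning via Queries*

Let $\pi$ be the target pattern. We call a pattern $\tau$ *accepted* if $L(\pi)\subseteq L(\tau)$. Accepted patterns have length at most $|\pi|$.

DEFINITION 1. *A learner may ask whether patterns of its choice are accepted, and receives no other information. It must halt with a pattern generating $L(\pi)$. It uses $q(n)$ variables if, for all targets of length at most $n$, all its queries belong to $Pat_{q(n)}$.*

Our learners are not told $n$, whereas our lower bounds hold even if $n$ is known. A pattern is *trimmed* if it begins and ends with a variable.

LEMMA 1. (a) *Given a finite list containing $\pi$, one query per member suffices to identify $L(\pi)$.*

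(b) *At the cost of $O(|\pi|)$ one-variable queries, the target may be assumed to be trimmed.*

*Proof.* (a) Among the longest accepted members choose one, say $\tau$, with the fewest variables. Then $|\tau|=|\pi|$. Substituting single letters in $\pi$ shows that every constant of $\tau$ faces the same constant in $\pi$, and that equal variables of $\tau$ face equal symbols of $\pi$ (cf. [1]). So $\pi$ arises from $\tau$ by replacing variables by single symbols. Since $\tau$ has no more variables than $\pi$, this replacement is a renaming.

(b) Find, letter by letter, the longest $u\in\mathcal A^*$ such that $uz$ is accepted. If $ua$ is accepted for some $a\in\mathcal A$, then $\pi=ua$. Otherwise, $\pi$ contains a variable and $u$ is its longest constant prefix. The longest constant suffix $u'$ is found symmetrically. Now $\pi=u\pi'u'$ with $\pi'$ trimmed, and $L(\pi')\subseteq L(\tau)$ iff $u\tau u'$ is accepted. ∎

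## 2. Learning One-Variable Patterns with One Extra Variable

Let $\eta_0,\eta_1$ be substitutions. The *signature* of a symbol $s$ is the pair formed by the first symbols of $\eta_0(s)$ and $\eta_1(s)$. In particular, a constant $c$ has signature $(c,c)$. Two strings are *comparable* if one is a prefix of the other.

LEMMA 2. *Let $p,p'$ be strings over a set of symbols with pairwise different signatures. If $\eta_a(p)$ and $\eta_a(p')$ are comparable for both $a=0$ and $a=1$, then $p$ and $p'$ are comparable.*

*Proof.* Otherwise $p=us\cdots$ and $p'=us'\cdots$ with symbols $s\neq s'$. For some $a$, the images differ in position $|\eta_a(u)|+1$. ∎

Let $\pi$ be a trimmed target of length $n$ with any number of variables, and call its first symbol $x$. We set
$$P=\{p\in x(\mathcal A\cup\{x\})^*\mid pz\text{ is accepted}\}.$$
This set contains every non-empty proper prefix of $\pi$ in which no variable other than $x$ occurs.

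LEMMA 3. *We have $|P|\le n^3$, and $P$ can be computed by $O(n^3)$ queries from $Pat_2$.*

*Proof.* For $a=0,1$, let $w_a$ result from $\pi$ by replacing all variables by $a$. For $p\in P$, choose matches $\theta_a$ of $pz$ to $w_a$. Each $\theta_a(x)$ is a prefix of $w_a$. Hence, $x$ has signature $(0,1)$, and there are at most $n^2$ possible pairs $(\theta_0(x),\theta_1(x))$. By Lemma 2, members of $P$ with the same pair are comparable. So each pair accounts for at most $n$ members.

Since $P$ is closed under non-empty prefixes, it can be enumerated by starting with $x$ and testing all one-symbol extensions of the members found. ∎

THEOREM 1. *One-variable patterns of length $n$ can be learned in polynomial time by $O(n^3)$ restricted superset queries with two variables.*

*Proof.* A trimmed target belongs to $\{x\}\cup\{px\mid p\in P\}$. Apply Lemmas 1 and 3. ∎

## 3. A Lower Bound for Two-Variable Patterns

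We first show what goes wrong when a second variable appears in the target.

**Example 1.** Let $\varrho_1,\varrho_2\in\{0,y\}^N$ be unknown, and let
$$\pi=x\varrho_1x\,0^N\;x\varrho_2x\,0^N\;x\varrho_1x\,0^N.$$
To find out whether $\varrho_1$ starts with $0$, one might ask $x0zx0^N$. But this query is accepted for every $\varrho_1$. Its variable $x$ can be matched to all of $x\varrho_1x$, and its first $0$ then falls into a block $0^N$.

We shall nest this construction $q$ times, so that it misleads every query with $q$ variables. The first tool says that a match to a string with random parts leaves one bit of each part unconstrained.

A *template* $\Phi$ is a string of constants and *bit symbols* $b_{i,j}$, where $1\le i\le d$ and $1\le j\le N$. For a matrix $r\in\{0,1\}^{d\times N}$, let $\Phi(r)$ result from replacing each $b_{i,j}$ by $r_{i,j}$. For $J\in\{1,\dots,N\}^d$, the pattern $\Phi(r,J)$ is defined in the same way, except that each $b_{i,J(i)}$ is replaced by a variable $z_i$. We call these variables *marks*.

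LEMMA 4. *Let $\Phi$ be a template and $\tau\in Pat_q$. For all but a fraction $|\Phi|^q2^{-N/2}$ of the matrices $r$, the following holds. For every match $\theta$ of $\tau$ to $\Phi(r)$, there are a vector $J$ and a match $\eta$ of $\tau$ to $\Phi(r,J)$ such that $|\eta(v)|=|\theta(v)|$ for all variables $v$ of $\tau$.*

*Proof.* Fix the lengths of the images of the variables, with total length $|\Phi|$ for the image of $\tau$. There are at most $|\Phi|^q$ choices. Each position of $\Phi$ now has a *source*. This is either a constant of $\tau$, or a pair $(v,\ell)$ standing for the $\ell$-th letter of the image of $v$.

Call a bit symbol $b$ *tied* if some position carrying $b$ has a constant as its source, or shares its source with a position not carrying $b$.

Suppose every row $i$ has an untied symbol $b_{i,J(i)}$, and let $\theta$ be a match with the chosen lengths. For each source $(v,\ell)$ of a position carrying $b_{i,J(i)}$, replace the $\ell$-th letter of $\theta(v)$ by $z_i$. This changes exactly the positions carrying $b_{i,J(i)}$. Doing so for all $i$ yields $\eta$.

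Otherwise, all $N$ symbols of some row are tied. For a match with the chosen lengths to exist, each of the corresponding entries of $r$ must equal a prescribed letter or a prescribed other entry. Unless a prescribed letter lies outside $\{0,1\}$, in which case there is no match, these conditions are linear equations over $GF(2)$. Each has at most two unknowns, and together they involve at least $N$ unknowns. Their rank is therefore at least $N/2$, so at most a fraction $2^{-N/2}$ of the matrices satisfies them. Summing over the choices of lengths completes the proof. ∎

Next, let $Z$ be a set of variables, and let $c_0,c,c_1$ be strings containing no symbol of $Z$. The *padding* of $U=u_1\cdots u_m\in Z^+$ is
$$\langle U\rangle=c_0\,u_1\,c\,u_2\,c\cdots c\,u_m\,c_1.$$

LEMMA 5. *Let $\theta$ be a match of $\tau$ to $\langle U\rangle$. Let $\tau'$ result from $\tau$ by deleting all symbols whose image contains no symbol of $Z$. Then $U\preceq\tau'$. Moreover, $U'\preceq\tau'$ implies $\langle U'\rangle\preceq\tau$ for every $U'\in Z^+$.*

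*Proof.* Erasing the symbols outside $Z$ from all images gives a match of $\tau'$ to $U$.

Now let $\theta'(\tau')=U'$. For each variable $v$ of $\tau'$, take the part of $\theta(v)$ that runs from its first to its last symbol of $Z$. Replace this part by $\theta'(v)$ with $c$ inserted between consecutive symbols, and change nothing else. In the new image of $\tau$, the symbols of $Z$ spell $U'$. The strings before, between and after the replaced parts are unchanged, so they equal $c_0$, $c$ and $c_1$, respectively. Thus, the new image is $\langle U'\rangle$. ∎

Fix an integer $E\ge1$. Define the substitution $\psi$ and the patterns $R_d$ by
$$\psi(z_i)=z_1^E\,z_{i+1}\,z_1^E,\qquad R_1=z_1,\qquad R_{d+1}=\psi(R_d).$$
Then $R_d$ has the variables $z_1,\dots,z_d$ and length $(2E+1)^{d-1}$. For a fixed $c\in\mathcal A^*$, let $G_d$ result from $R_d$ by inserting $c$ after every symbol.

LEMMA 6. *Let $q\ge1$ and $\tau\in Pat_q$. If $G_d\preceq\tau$ for some $d$, then $G_q\preceq\tau$.*

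*Proof.* Since $G_d$ is a padding of $R_d$, Lemma 5 reduces the claim to the same claim for the patterns $R_d$. We prove the latter by induction on $d$, for all $q$ simultaneously. If $d\le q$, then $R_q\preceq R_d\preceq\tau$.

Let $d>q$. Take $Z=\{z_2,z_3,\dots\}$, and pad with $z_1^E$ at both ends and with $z_1^{2E}$ between consecutive symbols. Then each $R_{j+1}$ is the padding of $R_j$ with all indices increased by one. Lemma 5 therefore yields a pattern $\tau'$ with $R_{d-1}\preceq\tau'$.

If $\tau'=\tau$, the induction hypothesis gives $R_q\preceq\tau$. Otherwise, a variable has been deleted, since $\tau$ has no constants. Then $\tau'\in Pat_{q-1}$, and $q\ge2$ because $\tau'$ is non-empty. By induction $R_{q-1}\preceq\tau'$, and the second part of Lemma 5 gives $R_q\preceq\tau$. ∎

We can now define the hard targets. Let $r\in\{0,1\}^{q\times N}$.

*Family (a), for $|\mathcal A|\ge3$.* Take $E=1$ and $c=0^N$. Let $\varrho_i$ be the $i$-th row of $r$ with $1$ replaced by $y$. The target $\pi_r$ results from $G_q$ by replacing each $z_i$ by $x\varrho_ix$. Its length is $3^{q-1}(2N+2)$.

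*Family (b), for every $\mathcal A$.* Take $E=N$ and $c=\varepsilon$. Let $\varrho_i$ be the $i$-th row of $r$ with $0$ replaced by $x$ and $1$ by $y$. The target $\pi_r$ results from $G_q$ by replacing each $z_i$ by $\varrho_i$. Its length is $N(2N+1)^{q-1}$.

LEMMA 7. *Consider either family, and let $n$ bound the length of its members. For every $\tau\in Pat_q$, the inclusion $L(\pi_r)\subseteq L(\tau)$ holds either for all $r$ or for at most a fraction $n^q2^{-N/2}$ of them.*

*Proof.* Let the template $\Phi$ result from $G_q$ by replacing $z_i$ by $2\,b_{i,1}\cdots b_{i,N}\,2$ in case (a), and by $b_{i,1}\cdots b_{i,N}$ in case (b). Then $|\Phi|\le n$ and $\Phi(r)\in L(\pi_r)$.

Suppose the inclusion holds for more than the stated fraction. By Lemma 4 there are $r$, $J$ and a match $\eta$ of $\tau$ to $\Phi(r,J)$. Every $L(\pi_r)$ meets $0^+$, and in case (b) it also meets $1^+$. Hence, $\tau$ has no constant other than $0$ in case (a), and no constant at all in case (b).

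In case (a), define a morphism $\varphi$ by
$$\varphi(0)=\varphi(1)=0,\qquad\varphi(2)=z_1,\qquad\varphi(z_i)=0^{N-J(i)+1}\,z_{i+1}\,0^{J(i)}.$$
The mark $z_i$ has $J(i)-1$ bits of its row to its left and $N-J(i)$ to its right. So the part of $\Phi(r,J)$ stemming from a factor $z_ic$ of $G_q$ is mapped to $z_1c\,z_{i+1}c\,z_1c$.

In case (b), define
$$\varphi(0)=\varphi(1)=z_1,\qquad\varphi(z_i)=z_1^{N-J(i)+1}\,z_{i+1}\,z_1^{J(i)}.$$
The part stemming from a symbol $z_i$ of $G_q$ is mapped to $z_1^Nz_{i+1}z_1^N$.

In both cases $\varphi(\Phi(r,J))=G_{q+1}$, and $\varphi$ fixes the constants of $\tau$. Hence, $v\mapsto\varphi(\eta(v))$ is a match of $\tau$ to $G_{q+1}$. By Lemma 6 we obtain $\pi_{r'}\preceq G_q\preceq\tau$ for every $r'$. ∎

THEOREM 2. *Let $n,q\ge1$. Set $N=\lfloor n/(2\cdot3^{q-1})\rfloor-1$ if $|\mathcal A|\ge3$, and $N=\lfloor(n^{1/q}-1)/2\rfloor$ if $|\mathcal A|=2$. Suppose $N\ge3$. Then every learner that identifies the two-variable patterns of length at most $n$ by restricted superset queries from $Pat_q$ asks more than*
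$$2^{N/2-1}/n^q$$
*queries in the worst case. This holds already for targets with no constant other than $0$.*

*Proof.* Use family (a) if $|\mathcal A|\ge3$, and family (b) otherwise. Its members have length at most $n$. An adversary answers *yes* exactly if the query is accepted for all $r$. By Lemma 7, each answer is wrong for at most a fraction $n^q2^{-N/2}$ of the matrices.

After at most $2^{N/2-1}/n^q$ queries, at least half of the matrices, and hence at least four, agree with all answers. Patterns with the same language differ only by a renaming (cf. the proof of Lemma 1), so each language belongs to at most two matrices. Thus, at least two target languages are still possible. ∎

COROLLARY 1. *For fixed $q$, learning two-variable patterns by restricted superset queries from $Pat_q$ takes $2^{\Omega(n)}$ queries if $|\mathcal A|\ge3$, and $2^{\Omega(n^{1/q})}$ queries if $|\mathcal A|=2$. A learner that asks polynomially many queries and uses $q(n)$ variables satisfies, for all large $n$,*
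$$q(n)>\log_3n-3\log_3\log n\quad\text{if }|\mathcal A|\ge3,\qquad q(n)>\frac{\log n}{3\log\log n}\quad\text{if }|\mathcal A|=2.$$

*Proof.* The first statement is immediate. If the relevant inequality in the second statement fails for some $n$, then $N=\Omega(\log^3n)$ and $n^{q(n)}=2^{O(\log^2n)}$. Theorem 2 then requires $2^{\Omega(\log^3n)}$ queries, which is possible for only finitely many $n$. ∎

## 4. A Learner with Logarithmically Many Variables

Throughout this section, $\pi\in Pat_2$ is a trimmed target of length $n$. Its first symbol is $x$, and its other variable, if any, is $y$. We set $\Sigma=\mathcal A\cup\{x,y\}$. Let $B$ be the shortest border of $\pi$. Then either $B=x$, or $B$ begins with $x$ and ends with $y$.

The query in Example 1 failed because $x$ could be matched to a border that was too long. Our learner first builds a pattern $\Gamma$ with a variable $h$ that can only be matched to $B$. It then spells the target inside $\Gamma$.

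The variables $z_0,z_1,\dots$ are called *auxiliary*. The *head* of a pattern is its longest prefix in $\Sigma^*$. If $z$ is the leftmost auxiliary variable of $\tau$ and $s\in\Sigma$, then $\tau[sz/z]$ and $\tau[s/z]$ are the *$s$-successors* of $\tau$. A pattern without auxiliary variables has no successors.

***Algorithm* 1**

1. Compute the set $P$ of Lemma 3 and its mirror image $S=\{s\in(\mathcal A\cup\{y\})^*y\mid zs\text{ is accepted}\}$.
2. Set $\Gamma\leftarrow h$. While $\Gamma[hh/h]$ or $\Gamma[hzh/h]$ is accepted, where $z$ is a fresh variable, replace $\Gamma$ by such an accepted pattern. Afterwards, name the variables so that $\Gamma=H_t$, where
$$H_0=h,\qquad H_i=H_{i-1}\,g_i\,H_{i-1},\qquad g_i\in\{\varepsilon,z_i\}.$$
3. Set $\tau^*\leftarrow\Gamma[x/h]$. While $\tau^*$ has an accepted $s$-successor with $s\ne y$, replace $\tau^*$ by such a successor.
4. The *seeds of type I* are the $y$-successors of $\tau^*$. The *seeds of type II* are the patterns $\Gamma[\kappa/h]$ with
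$$\kappa\in\{\,ps,\ \ pyxs,\ \ pyz_0xs\,\},\qquad p\in P,\ s\in S.$$
Ask all seeds. Whenever a pattern is accepted in this step, ask all its successors as well. No pattern is processed twice in this step.
5. Apply Lemma 1(a) to the list consisting of $\tau^*$ and the patterns accepted in Step 4.

Since $2^t\le|\Gamma|\le n$, no query has more than $t+3\le\log n+3$ variables.

Every pattern in Steps 3 and 4 has the form $\nu(\Gamma)$ for a substitution $\nu$. If its leftmost auxiliary variable is $z_i$ with $i\ge1$, then
$$\nu(H_{i-1})\in\Sigma^+,\qquad\nu(z_i)=\mu z_i\ \text{ with }\mu\in\Sigma^*,\qquad\nu(z_j)=z_j\ \text{ for }j>i,\tag{1}$$
and its head is $\nu(H_{i-1})\mu$.

The main task is to show that only polynomially many patterns are accepted in Step 4. An accepted pattern need not have a match to $\pi$. We therefore study its matches to two specially chosen strings of $L(\pi)$. These strings are used in the analysis only.

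Let $M=n+N+2$. For $r\in\{0,1\}^{2\times N}$ with rows $r_1,r_2$, define
$$\begin{aligned}\sigma_0(x)&=0^M1\,r_1\,01^M,&\qquad\sigma_0(y)&=1\,r_2\,01^M,\\ \sigma_1(x)&=1^M0\,r_1\,10^M,&\qquad\sigma_1(y)&=0\,r_2\,10^M.\end{aligned}$$
Then $x$ and $y$ have the signatures $(0,1)$ and $(1,0)$, respectively.

Each $\sigma_a(\pi)$ arises from a template of length at most $3Mn$. Up to renaming, there are at most $(|\mathcal A|+n+1)^n$ patterns of length at most $n$. Choose $N=O(n^2)$ such that
$$2\,(|\mathcal A|+n+1)^n\,(3Mn)^n\,2^{-N/2}<1.$$
We can then fix $r$ such that the conclusion of Lemma 4 holds for both templates and all patterns of length at most $n$.

LEMMA 8. *Every match $\theta$ of $\Gamma$ to $\sigma_a(\pi)$ has the form $\sigma_a\circ\theta'$, where $\theta'$ is a match of $\Gamma$ to $\pi$ and $\theta'(h)=B$.*

*Proof.* By symmetry, let $a=0$. Consider $\sigma_0(w)$ for $w\in\Sigma^*$ with $|w|\le n$, and call the images of the variable occurrences *blocks*. By the choice of $M$, the factor $0^M1$ occurs exactly at the beginnings of the $x$-blocks, and $01^M$ occurs exactly at the ends of the blocks. Hence, the blocks can be located, and $\sigma_0$ is injective on strings of length at most $n$.

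A border of $\sigma_0(\pi)$ ends with $1$. Being a prefix, it must therefore begin with $0^M1$. So its occurrence as a suffix starts at a block, and the border equals $\sigma_0(\beta)$ for a suffix $\beta$ of $\pi$. In particular, it ends with $01^M$. So its occurrence as a prefix ends at a block, and it also equals $\sigma_0(\beta')$ for a prefix $\beta'$ of $\pi$. By injectivity, $\beta=\beta'$ is a border of $\pi$.

Each $\theta(H_i)$ is a border of $\sigma_0(\pi)$, and thus equals $\sigma_0(\beta_i)$ for a border $\beta_i$ of $\pi$. The copies of $\beta_{i-1}$ at the two ends of $\beta_i$ do not overlap, since their images do not. Hence, $\beta_i=\beta_{i-1}\gamma_i\beta_{i-1}$ with $\theta(g_i)=\sigma_0(\gamma_i)$. Set $\theta'(h)=\beta_0$, and $\theta'(z_i)=\gamma_i$ whenever $g_i=z_i$.

If $\beta_0$ had a proper border, we could write $\beta_0=\beta\gamma\beta$ with $\beta\neq\varepsilon$. Then $\Gamma[hh/h]$ or $\Gamma[hzh/h]$ would have a match to $\pi$, and Step 2 would not have stopped. Thus, $\beta_0=B$. ∎

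LEMMA 9. *There is a match $\theta^*$ of $\tau^*$ to $\pi$ with $\theta^*(x)=B$. If $\tau^*$ contains an auxiliary variable and $w^*$ is its head, then $\pi=w^*[B/x]\,\varrho$, where $\varrho$ begins with a variable and $B$ is not a prefix of $\varrho$.*

*Proof.* Write $\tau^*=\nu(\Gamma)$, where $\nu(h)=x$. Since $\tau^*$ is accepted, it has matches $\theta_a$ to $\sigma_a(\pi)$ for $a=0,1$. Lemma 8, applied to $\theta_a\circ\nu$, gives $\theta_a(x)=\sigma_a(B)$. The head $w^*$ contains no $y$, so $\theta_a(w^*)=\sigma_a(w^*[B/x])$. This is a prefix of $\sigma_a(\pi)$ for both $a$. By Lemma 2, $w^*[B/x]$ is a prefix of $\pi$. If $\tau^*=w^*$, it equals $\pi$, and we are done.

Otherwise, let $i$ and $\mu$ be as in (1), and write $\theta_0\circ\nu=\sigma_0\circ\theta'$ according to Lemma 8. The strings $\nu(H_{i-1})[B/x]$ and $\theta'(H_{i-1})$ are prefixes of $\pi$ with the same image under $\sigma_0$, so they are equal. Comparing images in the same way shows that $w^*[B/x]$ is a proper prefix of $\theta'(H_{i-1}z_i)$. Thus, $\theta'(z_i)=\mu[B/x]\,\gamma$ with $\gamma\ne\varepsilon$. The required match is given by
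$$\theta^*(x)=B,\qquad\theta^*(z_i)=\gamma,\qquad\theta^*(z_j)=\theta'(z_j)\ \text{ for }j>i.$$

Since Step 3 has stopped, $\gamma$ begins neither with a constant nor with $B$. In $\tau^*$ the variable $z_i$ is followed by $x$, so $\varrho$ begins with $\gamma B$. If $B$ were a prefix of $\varrho$, then $|\gamma|<|B|$, and two occurrences of $B$ would overlap. This is impossible, as $B$ is unbordered. ∎

LEMMA 10. *The list in Step 5 contains $\pi$.*

*Proof.* Call a pattern *faithful* if it has a match to $\pi$ that fixes $x$ and $y$. Faithful patterns are accepted, and a faithful pattern with an auxiliary variable has a faithful successor. Passing to a successor increases the length or removes an auxiliary variable. Hence, every faithful seed leads to $\pi$.

Let $B=x$. By Lemma 9, either $\tau^*=\pi$, or $\varrho$ begins with $y$. In the latter case a seed of type I is faithful.

Let $B\ne x$. If the last $x$ in $B$ precedes the first $y$, then $B=ps$ with $p\in P$ and $s\in S$. Otherwise, $B=py\mu xs$ with $p\in P$, $s\in S$ and $\mu\in\Sigma^*$. As $\Gamma$ is accepted, Lemma 8 provides a match of $\Gamma$ to $\pi$ that sends $h$ to $B$. So a seed of type II is faithful. ∎

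We turn to the number of queries. Call a pair $(\eta_0,\eta_1)$ of substitutions *injective* if the map $p\mapsto(\eta_0(p),\eta_1(p))$ is injective on $\Sigma^*$. Lemma 2 gives one sufficient condition, and we need two more. The first is a version of the defect theorem (cf. Lothaire [5]).

LEMMA 11. *Let $\eta$ be a substitution that is not injective on $\Sigma^*$, and let both $\eta(x)$ and $\eta(y)$ contain a variable. Then there is a trimmed pattern $\omega$ such that both are concatenations of constants and copies of $\omega$.*

*Proof.* We use induction on $|\eta(x)|+|\eta(y)|$. Suppose one of the two images begins or ends with a constant, say $\eta(x)=cu$. Then $\eta$ is the injective substitution $x\mapsto cx$ followed by the substitution $\eta'$ with $\eta'(x)=u$ and $\eta'(y)=\eta(y)$. So $\eta'$ is not injective, and the induction hypothesis applies to it.

Now let both images be trimmed. Since $\eta$ is not injective, they are comparable, say $\eta(y)=\eta(x)u$. If $u=\varepsilon$, take $\omega=\eta(x)$. Otherwise, $u$ ends with a variable. Then $\eta$ is the injective substitution $y\mapsto xy$ followed by the substitution $\eta'$ with $\eta'(x)=\eta(x)$ and $\eta'(y)=u$. Again the induction hypothesis applies to $\eta'$. ∎

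LEMMA 12. *Suppose that, for each $a$, exactly one of $\eta_a(x)$ and $\eta_a(y)$ contains a variable. Suppose also that, for each $v\in\{x,y\}$, the strings $\eta_0(v)$ and $\eta_1(v)$ differ in their first or in their last symbols. Then $(\eta_0,\eta_1)$ is injective.*

*Proof.* Call $v$ *visible* if $\eta_a(v)$ contains a variable for some $a$. For this $a$, no other symbol of $\Sigma$ has a variable in its image. So $p$ begins with $v$ iff $\eta_a(p)$ has its first variable in the same position as $\eta_a(v)$. There is a symmetric test at the right end.

At most one of $x,y$ is invisible. If one is, assume by symmetry that its two images differ in their first symbols. The first symbol of a non-empty $p$ is then determined by $(\eta_0(p),\eta_1(p))$ as follows. First apply the tests for the visible variables. If they fail, the symbol is the constant $c$ when both strings begin with $c$, and it is the invisible variable otherwise. Remove the images of this symbol and repeat. ∎

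Now let $\tau=\nu(\Gamma)$ be accepted in Step 4, and put $\kappa=\nu(h)$. For $a=0,1$, choose a match of $\tau$ to $\sigma_a(\pi)$. By the choice of $r$, it gives rise to a match $\eta_a$ of $\tau$ to $\hat\sigma_a(\pi)$ with the same lengths. Here we use $x$ and $y$ themselves as marks. That is, $\hat\sigma_a$ results from $\sigma_a$ by replacing one bit of $r_1$ by $x$ and one bit of $r_2$ by $y$. Since lengths are preserved, Lemma 8 yields
$$\eta_a(\kappa)=\hat\sigma_a(B).\tag{2}$$

LEMMA 13. *The pair $(\eta_0,\eta_1)$ is injective.*

*Proof.* The *core* of a pattern containing a variable is its factor from the first to the last variable. A trimmed pattern $\beta\in\Sigma^+$ can be recovered from the core of $\hat\sigma_a(\beta)$, by deleting the fixed constant strings that $\hat\sigma_a$ places around the variables.

Let $C_a$ be the core of $\hat\sigma_a(B)$. A border of $C_a$ is the core of $\hat\sigma_a(\beta)$ for a trimmed prefix $\beta$ of $B$, and also for a trimmed suffix. This prefix and this suffix coincide, and so they equal $B$. Thus, $C_a$ is unbordered.

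*Case 1. $\tau$ descends from a seed of type I.*

Then $\kappa=x$, and $\tau$ begins with $w^*y$. By (2) and Lemma 9, $\eta_a(x)=\hat\sigma_a(B)$, and $\eta_a(y)$ is a prefix of $\hat\sigma_a(\varrho)$. Both $B$ and $\varrho$ begin with a variable. So $\eta_0(v)$ and $\eta_1(v)$ begin differently for $v=x$ and for $v=y$. If neither $\eta_0(y)$ nor $\eta_1(y)$ contains a variable, Lemma 12 applies.

Otherwise, choose $a$ such that $\eta_a(y)$ contains a variable. Suppose $\eta_a$ is not injective, and take $\omega$ from Lemma 11. Then $\omega$ is a border of $C_a$, so $\omega=C_a$. But $\omega$ is also a prefix of the core of $\hat\sigma_a(\varrho)$. Hence, it is the core of $\hat\sigma_a(\beta)$ for a trimmed prefix $\beta$ of $\varrho$. This gives $\beta=B$, contrary to Lemma 9. So $\eta_a$ is injective.

*Case 2. $\tau$ descends from a seed of type II.*

Then $\kappa$ begins with $x$ and ends with $y$. By (2), $\eta_a(x)$ is a prefix and $\eta_a(y)$ is a suffix of $\hat\sigma_a(B)$. So $\eta_a(x)$ begins with $a$, and $\eta_a(y)$ ends with $1-a$.

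Suppose that, for some $a$, both $\eta_a(x)$ and $\eta_a(y)$ contain a variable. Then $\eta_a$ is injective, because the pattern $\omega$ of Lemma 11 would be a proper border of $C_a$. We may therefore assume that, for each $a$, at most one of the two contains a variable. If $z_0$ does not occur in $\kappa$, then by (2) exactly one does, and Lemma 12 applies.

It remains to consider $\kappa=py\mu z_0xs$ with $p\in P$, $s\in S$ and $\mu\in\Sigma^*$. Here both $x$ and $y$ occur at least twice. Suppose $\eta_a(y)$ contains a variable. Then $\eta_a(p)$ contains none, so the core of $\eta_a(y)$ is a prefix of $C_a$. It is also a suffix of $C_a$, and it is proper because $y$ occurs twice. This is impossible. The symmetric argument, using $s$, shows that $\eta_a(x)$ contains no variable either.

Consequently, $\eta_0(py)$ is a prefix of $\hat\sigma_0(x)$ that ends before the mark. So $\eta_0(y)$ does not contain $1^M$. As $\eta_0(y)$ is a suffix of a string ending with $1^M$, it belongs to $1^+$. Likewise, $\eta_1(y)\in0^+$. Thus, $x$ and $y$ have the signatures $(0,1)$ and $(1,0)$ with respect to $(\eta_0,\eta_1)$, and Lemma 2 applies. ∎

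Putting these lemmas together, we obtain the main result of this section.

THEOREM 3. *Over every alphabet with at least two letters, two-variable patterns of length $n$ can be learned in polynomial time by restricted superset queries with at most $\log n+3$ variables.*

*Proof.* Lemmas 1 and 10 show that Algorithm 1 is correct, and the number of variables has been bounded above. Steps 1–3 ask polynomially many queries, and there are $O(n^6)$ seeds by Lemma 3.

Let $\tau$ be accepted in Step 4. Its head $w$ contains both $x$ and $y$. By Lemma 13, $w$ is determined by the six strings $\eta_a(x),\eta_a(y),\eta_a(w)$, where $a=0,1$. Each of them is a factor of one of the at most $2N^2$ possible strings $\hat\sigma_a(\pi)$. These strings have length at most $3Mn$. So there are at most $\bigl(2N^2(3Mn)^2\bigr)^6$ different heads.

If $\tau$ has no auxiliary variable, it equals its head. If it contains $z_0$, it is determined by its head and its seed. Otherwise, by (1), it is determined by its head, the index $i$, and $|\nu(H_{i-1})|$. Hence, only polynomially many patterns are accepted in Step 4. Each has at most $2|\Sigma|$ successors, and all queries have polynomial length. ∎

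## 5. Learning $k$-Variable Patterns

For more than two variables we assume that at least $k$ letters of $\mathcal A$ do not occur in the target $\pi\in Pat_k$. In this situation $\tau$ is accepted iff $\pi\preceq\tau$, by the following standard argument. Each unused letter is missing from some string of $L(\pi)$, so it does not occur in an accepted $\tau$. Replace the variables of $\pi$ by distinct unused letters, match $\tau$ to the resulting string, and rename these letters back.

The learner maintains an accepted pattern $\tau$, initially a single variable. To *try* $v\to\varrho$ means to ask $\tau[\varrho/v]$ and to adopt it as the new $\tau$ if it is accepted. In this section, all matches are matches to $\pi$. Every match of the new pattern induces a match of the old one, and the two agree on the variables that were not replaced.

The learner also maintains a set $K$ of *settled* variables, initially empty. The invariant is that every match sends the members of $K$ to pairwise different single variables. A variable of $\pi$ is *new* for a match $\theta$ if it is not in $\theta(K)$. An unsettled variable $v$ is *clean* if $\theta(v)$ begins and ends with a new variable for every match $\theta$.

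To *clean* $v$, try $v\to sv$, $v\to vs$ and $v\to s$ for $s\in\mathcal A\cup K$, until $v$ disappears or no try succeeds. In the latter case $v$ is clean. If the image of $v$ contains a new variable under every match, then $v$ cannot disappear. Cleaning does not change the number of occurrences of any surviving unsettled variable.

***Algorithm* 2**

1. Clean all unsettled variables. If none is left, output $\tau$. Otherwise, choose one and call it $v_1$.
2. For $i=1,\dots,k$, try $v_i\to v_iv_{i+1}$ with a fresh variable $v_{i+1}$. If this fails, add $v_i$ to $K$ and go to Step 1. If it succeeds, clean $v_{i+1}$.
3. Let $u$ be a fresh variable. For $1\le i<j\le k+1$, try the four simultaneous replacements of $v_i$ by $u$ or $uv_i$ and of $v_j$ by $u$ or $uv_j$. Stop at the first success, clean $u$, and go to Step 2 with $u$ in the role of $v_1$.

THEOREM 4. *Algorithm 2 learns every $\pi\in Pat_k$ that leaves at least $k$ letters unused. For $|\pi|=n$ it uses at most $1+k(k+1)(\log n+1)$ variables and runs in time polynomial in $n$ and $k$. For fixed $k$ it asks $O(n)$ queries.*

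*Proof.* We check inductively that $v_i$ is clean when Step 2 tries to split it. If the try fails, every match sends $v_i$ to a single symbol. This symbol is a new variable, so settling $v_i$ preserves the invariant. If the try succeeds, then under every match the image of $v_i$ begins with a new variable, and the image of $v_{i+1}$ ends with one. So $v_{i+1}$ survives cleaning and becomes clean.

When Step 3 is reached, the images of $v_1,\dots,v_{k+1}$ begin with new variables under every match. Since $\pi$ has at most $k$ variables, in any given match two of these images begin with the same variable. Hence, some try succeeds. Afterwards, the image of $u$ begins with a new variable under every match, so $u$ survives cleaning and becomes clean.

The variables $v_1,\dots,v_{k+1}$ occur equally often, and $u$ occurs twice as often. As $|\tau|\le n$, Step 3 is executed at most $\log n$ times between two visits to Step 1. At most $k$ variables can be settled, and each pass through Steps 2 and 3 introduces at most $k+1$ variables. This proves termination and the bound on the number of variables. At the end all variables are settled, so $\tau$ is a renaming of $\pi$.

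Finally, each successful try during cleaning lengthens $\tau$ or removes a variable. So there are $O(n+k^2\log n)$ of them. Cleaning is called $O(k^3\log n)$ times, and $O(|\mathcal A|+k)$ tries suffice to find the next success or to finish a call. The remaining tries in Steps 2 and 3 number $O(k^3\log n)$. ∎

Let $k\ge2$ be fixed and $|\mathcal A|>k$. The hard targets of Theorem 2 contain only the constant $0$, so they belong to the class learned by Algorithm 2. Hence, $\Theta(\log n)$ variables are necessary and sufficient for this class as well.

## 6. Conclusions and Open Problems

We have measured restricted superset queries by the number of variables they contain. For one-variable targets, a single extra variable replaces the two counterexamples that Erlebach *et al.* [4] showed to be necessary. For two-variable targets, the number of variables must grow with the length of the target. Over alphabets with at least three letters it lies between $(1-o(1))\log_3n$ and $\log_2n+3$, and with any constant number of variables the query complexity is exponential in $n$.

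Several questions remain open. We have not determined the leading constant, and for the binary alphabet our bounds differ by a factor of order $\log\log n$. The polynomial in Theorem 3 has a large degree, which we have not tried to reduce. For $k\ge3$ our upper bound needs unused letters, and we do not know whether this assumption can be dropped.

Finally, it would be interesting to know whether counterexamples can replace variables beyond the one-variable case. Can two-variable patterns be learned by polynomially many superset queries if both the number of query variables and the number of counterexamples are bounded by constants?
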